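# On the Learning Behavior of Adaptive Networks When the Centralized Recursion Diverges

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus and diffusion networks are known to follow a centralized reference recursion when the step-size $\mu$ is small and the aggregate update is strongly monotone. For merely monotone updates, such as those of bilinear games, that recursion can diverge at every step-size. We show that the unmodified network can converge nevertheless, and that the outcome is governed by one symmetric matrix $Q$ built from the combination weights. If $Q$ is positive definite, the network solves every solvable problem with monotone Lipschitz local updates, up to an $O(\mu)$ residual. If $Q$ has a negative eigenvalue, then at every step-size some planar bilinear game makes the network diverge.

For consensus with reversible weights, $Q$ is positive definite exactly when a stationary random walk needs more than half a step, on average, to reach an agent with nonzero step-size. With suitable weights, one idle agent suffices on any strongly connected graph. When $Q$ is positive definite and two or more active agents share a solution, the worst-case last-iterate rate is exactly $i^{-1/4}$. When no agent is idle, differences among the local data can supply the damping. The learning curve then has an additional phase, of length $\mu^{-2}$, and its steady-state level is set by the topology rather than by the step-size.

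## I. INTRODUCTION

Consensus and diffusion strategies let agents solve a common problem by alternating local updates with averaging among neighbors. Chen and Sayed [1], [2] analyzed a general family of these strategies under constant step-sizes. Their update vectors need not be gradients, their combination matrices need only be left-stochastic, and some agents may use a zero step-size.

Their analysis is organized around a centralized *reference recursion*. The agents first agree (Transient Phase I), then follow the reference (Transient Phase II), and finally settle at a mean-square error proportional to the step-size. Disagreement enters as a perturbation to be bounded.

When the updates are not gradients, the reference recursion is fragile. With strong monotonicity constant $\lambda_L$ and Lipschitz constant $\lambda_U$, it requires step-sizes of order $\lambda_L/\lambda_U^2$. When $\lambda_L=0$, no step-size is safe. This raises the question studied here: *can a network converge when its own reference recursion diverges?*

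It can, and disagreement is the cause. Agents with different updates are pulled apart at each iteration, and averaging them removes energy. This loss has order $\mu^2$, the same order as the energy that an explicit step adds to a rotation. The balance between the two therefore persists as $\mu\to0$. We compute it for every network in the family of [1] and show that it controls the global nonlinear dynamics.

**Notation.** Norms are Euclidean or spectral, $\mathbf 1$ is the all-ones vector, and $\imath=\sqrt{-1}$. Matrices indexed by agents act on block vectors through a Kronecker product with $I_M$, which we omit. Thus $\mathbf 1x$ stacks copies of $x\in\mathbb R^M$, and $p^Ty=\sum_kp_ky_k$. The symbols $\succ$ and $\succeq$ denote the semidefinite order, and $\|x\|_X^2=x^TXx$.

## II. PROBLEM FORMULATION

### A. Distributed Strategies

Following [1], each of $N\ge2$ agents updates a state $w_{k,i}\in\mathbb R^M$ by

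$$
\begin{aligned}
\phi_{k,i}&=\textstyle\sum_l a_{1,lk}\,w_{l,i},\\
\psi_{k,i+1}&=\textstyle\sum_l a_{0,lk}\,\phi_{l,i}-\mu\beta_k\,[s_k(\phi_{k,i})+v_{k,i+1}],\\
w_{k,i+1}&=\textstyle\sum_l a_{2,lk}\,\psi_{l,i+1}.
\end{aligned}\tag{1}
$$

Here $s_k$ is the update vector, $v_{k,i}$ is noise, $\mu>0$, and $\beta_k\in[0,1]$. The matrices $A_1,A_0,A_2$ are left-stochastic, and $A=A_1A_0A_2$. The triples $(I,A,I)$, $(I,I,A)$ and $(A,I,I)$ give consensus, ATC diffusion and CTA diffusion. By *the network* we mean $(A_1,A_0,A_2,\beta)$.

Let $A\theta=\theta$ with $\mathbf 1^T\theta=1$, and let $p_k=\beta_k[A_2\theta]_k$. The aggregate update and the reference recursion of [1] are

$$
\bar s(w)=\sum_kp_ks_k(w),\qquad \bar w_{i+1}=\bar w_i-\mu\bar s(\bar w_i).\tag{2}
$$

The goal is to find a zero of $\bar s$.

**Example 1 (Failure of the reference).** Gradient descent-ascent on the payoff $\omega_kab$ uses $s_k(a,b)=\omega_k(b,-a)$. With $w=a+\imath b$, this reads $s_k(w)=-\imath\omega_kw$. Each step of (2) multiplies $|\bar w_i|^2$ by $1+\mu^2(p^T\omega)^2$, so (2) diverges whenever $p^T\omega\ne0$.

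More generally, let $\bar s(w)=hw$ with $\operatorname{Re}h=\lambda_L$ and $|h|=\|p\|_1\lambda_U$. The multiplier is then at least $1-\lambda_L^2/|h|^2$ for every $\mu$. Even the best constant step-size leaves a time constant of order $(\lambda_U/\lambda_L)^2$. ∎

### B. Relation to Prior Work

Existing guarantees for strategies of type (1) rest on one of three conditions:

- strong monotonicity, with step-sizes $O(\lambda_L/\lambda_U^2)$ [1], [3];
- updates that are gradients of convex costs [4];
- bounded iterates and time averaging [5].

For general monotone problems, decentralized methods change the recursion, for example by extragradient, reflection or acceleration terms [6]–[9]. Several of these methods also remove the $O(\mu)$ bias of (1), which we do not attempt.

The closest results concern a single operator coupled to a passive copy of its state. You and Mallada [10] and Gadjov and Pavel [11] use this device in continuous time, and lookahead [12] is related. The dissipative method of Zheng, Loizou, You and Mallada [13] is, in our terms, two-agent consensus with one zero step-size. They prove linear convergence for bilinear and strongly convex-concave problems. With equal weights, that network is Popov's optimistic method [14], whose last-iterate rate is $i^{-1/2}$ [15].

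That unequal frequencies can damp coupled oscillators is known as amplitude death [16], [17]; see [18] for recent work on stabilization by heterogeneity. A second-order damping formula for randomly modulated frequencies goes back to Kubo [19].

To our knowledge, these effects have not been characterized for (1). We treat arbitrary directed networks with distinct nonlinear operators and obtain a criterion with a matching converse. Our tools include the quasi-steady-state idea of singular perturbation theory [20], standard hitting-time identities [21], and a cross-term energy of the kind used in hypocoercivity [22].

## III. MODELING ASSUMPTIONS

**Assumption 1 (Network).** $A$ is primitive and $p\ne0$.

Borrowing a term from [23], we call the agents in $\mathcal S=\{k:p_k>0\}$ *informed* and set $n=|\mathcal S|$. If $p_k=0$, then either $\beta_k=0$ or row $k$ of $A_2$ vanishes, so $s_k$ has no effect. From now on $p$, $s$, $\phi_i$ and $v_i$ collect only the entries in $\mathcal S$.

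**Assumption 2 (Noise).** Conditioned on the past, $v_{i+1}$ has mean zero and second moment at most $\sigma^2$. The initial state is deterministic.

**Assumption 3 (Update vectors).** For $k\in\mathcal S$, the map $s_k$ is $\lambda_U$-Lipschitz and monotone, meaning that $(x-x')^T(s_k(x)-s_k(x'))\ge0$. The map $\bar s$ has a zero $w^o$, and $(x-x')^T(\bar s(x)-\bar s(x'))\ge\lambda_L\|x-x'\|^2$ for some $\lambda_L\ge0$.

Unlike [1], we allow $\lambda_L=0$, require each $s_k$ to be monotone, and do not treat noise that grows with the state. We write

$$
\bar\mu=\mu\lambda_U,\qquad g=s(\mathbf 1w^o),\qquad \zeta=\|g\|,\qquad R=\|w_0-\mathbf 1w^o\|.
$$

Thus $p^Tg=0$, and $\zeta=0$ means that the informed agents share the solution $w^o$.

Let $P=A^T$. Let $B_1$ consist of the rows of $A_1^T$ indexed by $\mathcal S$, and $B_2$ of the corresponding columns of $A_2^T\operatorname{diag}(\beta)$. Then $B_1\mathbf 1=\mathbf 1$ and $\theta^TB_2=p^T$, and (1) becomes

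$$
w_{i+1}=Pw_i-\mu B_2[s(\phi_i)+v_{i+1}],\qquad\phi_i=B_1w_i.\tag{3}
$$

Put $\Pi=\mathbf 1\theta^T$ and $E=P-\Pi$, so that $\rho(E)<1$. The deviation matrix $D=\sum_{t\ge0}(P^t-\Pi)$ satisfies

$$
(I-P)D=D(I-P)=I-\Pi,\qquad \Pi D=D\Pi=0.\tag{4}
$$

**Definition 1 (Damping matrix).** With $\Lambda=\operatorname{diag}(p)$, define the $n\times n$ matrices

$$
G=B_1DB_2,\qquad Q=\Lambda G+G^T\Lambda-pp^T.\tag{5}
$$

The term $pp^T$ accounts for the growth in Example 1. The other two terms account for disagreement.

**Definition 2 (Damping).** The network *damps* $\{s_k\}$, with parameters $q>0$ and $K\ge0$, if for all $\phi,\phi'\in\mathbb R^{nM}$ and $d=s(\phi)-s(\phi')$,

$$
d^TQd+K\lambda_U\,d^T\Lambda(\phi-\phi')+K\lambda_U^2\min_x\|\phi-\phi'-\mathbf 1x\|^2\ \ge\ q\|d\|^2.\tag{6}
$$

**Lemma 1 (Sources of damping).** *Condition (6) holds in each of the following cases.*

*(a) $Q\succ0$ and the $s_k$ are arbitrary. Here $q=\lambda_{\min}(Q)$ and $K=0$.*

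*(b) $s_k(w)=H_kw+\nabla J_k(w)$, where $H_k$ is skew-symmetric, $J_k$ is convex, both terms are $\lambda_U/2$-Lipschitz, and for some $q_0>0$,*

$$\sum_{k,l}Q_{kl}H_k^TH_l\succeq q_0\sum_kH_k^TH_k.$$

*Here $q=q_0/4$, and $K$ depends only on the network and $q_0$.*

*Proof:* See Appendix A. ∎

Case (b) concerns convex-concave payoffs with bilinear coupling. It can hold when all agents are informed.

Except in Appendix G, the constants $C$, $C_1$ and $\bar\mu_0\in(0,1]$ depend only on the network and on $(q,K)$. In particular, they do not depend on $M$, $\mu$ or $\lambda_L$. The value of $C$ may change between occurrences.

## IV. LEARNING BEHAVIOR: OVERVIEW OF MAIN RESULTS

The first conclusion is a dichotomy. If $Q\succ0$, every step-size $\mu\le\bar\mu_0/\lambda_U$ works for all monotone problems (Theorems 1 and 2). For $\lambda_L>0$ this allows a time constant of order $\lambda_U/\lambda_L$, the square root of the one in Example 1. If $Q$ has a negative eigenvalue, the restriction $\mu=O(\lambda_L/\lambda_U^2)$ of [1] is necessary in the small step-size regime (Theorem 3).

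The second conclusion is that having several operators changes the last-iterate rate. The optimistic method has one informed agent and rate $i^{-1/2}$. Every network with $Q\succ0$ and at least two informed agents has worst-case rate exactly $i^{-1/4}$ when $\zeta=0$ (Theorem 4).

The third conclusion identifies networks with $Q\succ0$. The informed agents must be sufficiently hard for a random walk to reach (Theorem 5). With a fixed share of uninformed agents and large self-weights, ATC diffusion admits step-sizes proportional to the *square root* of the spectral gap (Theorem 6).

The fourth conclusion is an exact learning curve for affine updates (Theorem 7). Modes that the reference recursion fails to damp evolve in a further transient phase, on the time scale $\mu^{-2}$.

## V. STUDY OF ERROR DYNAMICS

### A. Error Quantities

Let $c_i=\theta^Tw_i$ be the centroid and let $y_i=\mu s(\phi_i)$. By (3), $c_{i+1}=c_i-p^T(y_i+\mu v_{i+1})$.

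If $y_i$ were frozen at a value $Y$ and there were no noise, the disagreement $w_i-\mathbf 1c_i$ would settle at $-DB_2Y$. This suggests defining $Y(c)$ and $f(c)$ by

$$
Y(c)=\mu\,s\big(\mathbf 1c-GY(c)\big),\qquad f(c)=p^TY(c).\tag{7}
$$

When $\bar\mu\|G\|\le1/2$, the right side of the first equation is a $\tfrac12$-contraction in $Y$. Hence $Y(c)$ exists, is unique, and satisfies

$$
\begin{gathered}
\|Y(c)\|\le2\mu\|s(\mathbf 1c)\|,\qquad \|Y(c)-Y(c')\|\le C\bar\mu\|c-c'\|,\\
\|f(c)-\mu\bar s(c)\|\le C\bar\mu\|Y(c)\|.
\end{gathered}\tag{8}
$$

We replace (2) by the *corrected reference recursion*

$$
\bar c_{i+1}=T(\bar c_i),\qquad T(c)=c-f(c).\tag{9}
$$

For $n=1$ and $G>0$, this is a proximal point iteration with relaxation parameter $p/G$. The condition $Q>0$ is then the classical range $p/G<2$ [24].

Write $Y_i=Y(c_i)$ and $f_i=f(c_i)$, and define

$$
e_i=w_i-\mathbf 1c_i+DB_2Y_i,\qquad r_i=y_i-Y_i,\qquad\Delta_i=Y_{i+1}-Y_i.\tag{10}
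$$

The *lag* $e_i$ measures how far the disagreement is from its settled value.

### B. Energy Relations

**Lemma 2 (Energy balance).** *For any $(c,\phi,y)$ and $(c',\phi',y')$, put $\epsilon=\phi-\mathbf 1c+Gy$, $\epsilon'=\phi'-\mathbf 1c'+Gy'$ and $d=y-y'$. Then*

$$
\|c-c'-p^Td\|^2=\|c-c'\|^2-d^TQd-2d^T\Lambda(\phi-\phi')+2d^T\Lambda(\epsilon-\epsilon').\tag{11}
$$

*If also $y=\mu s(\phi)$, $y'=\mu s(\phi')$, (6) holds and $\bar\mu\le\bar\mu_0$, then*

$$
\|c-c'-p^Td\|^2\le\|c-c'\|^2-\tfrac q2\|d\|^2-d^T\Lambda(\phi-\phi')+C\|\epsilon-\epsilon'\|^2.\tag{12}
$$

*Proof:* See Appendix B. ∎

By monotonicity, $d^T\Lambda(\phi-\phi')\ge0$ in (12). The points defined by (7) have $\epsilon=\epsilon'=0$, so

$$
\|T(c)-T(c')\|^2\le\|c-c'\|^2-\tfrac q2\|Y(c)-Y(c')\|^2.\tag{13}
$$

Thus the corrected reference is nonexpansive, even when (2) diverges.

**Lemma 3 (Lag dynamics).** *Let $X=\sum_{t\ge0}(E^t)^TE^t$ and $\epsilon_i=\phi_i-\mathbf 1c_i+Gy_i$. For $\bar\mu\le\bar\mu_0$,*

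$$
\|r_i\|\le C\bar\mu\|e_i\|,\qquad\|\epsilon_i\|\le C\|e_i\|,\tag{14}
$$

$$
\|e_{i+1}\|_X^2\le\|e_i\|_X^2-\tfrac14\|e_i\|^2+C_1\|\Delta_i\|^2+C\mu^2\|v_{i+1}\|^2.\tag{15}
$$

*Proof:* See Appendix B. ∎

## VI. TRANSIENT ANALYSIS

### A. Convergence and Mean-Square Stability

The centroid follows (9) for all time, although $T$ need not be a strict contraction.

**Theorem 1 (Uniform tracking).** *Let (6) hold, $\bar\mu\le\bar\mu_0$ and $\sigma=0$. Every orbit $\{\bar c_i\}$ of (9) satisfies*

$$
\sup_i\|c_i-\bar c_i\|^2+\sum_{i\ge0}\big(\|y_i-Y(\bar c_i)\|^2+\|e_i\|^2\big)\le C\big(\|c_0-\bar c_0\|^2+\|f_0\|^2+\|e_0\|^2\big).\tag{16}
$$

*In particular, if all agents start at $\bar c_0$, then $\|c_i-\bar c_i\|\le C\mu\|s(\mathbf 1\bar c_0)\|$ for every $i$.*

*Proof:* See Appendix C. ∎

**Theorem 2 (Convergence).** *Let (6) hold, as it always does when $Q\succ0$, and let $\bar\mu\le\bar\mu_0$.*

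*(a) If $\sigma=0$, then for every agent $k$ and every $i\ge0$,*

$$
\|p^Ts(\phi_i)\|^2+\frac1{i+1}\sum_{j=0}^i\|\bar s(w_{k,j})\|^2\le C\,\frac{R^2+\mu^2\zeta^2}{\mu^2(i+1)}+C\bar\mu^2\zeta^2.\tag{17}
$$

*(b) If $\sigma=0$ and (3) has a fixed point, then $w_i$ converges to a fixed point $w_\infty$. For all $k,l$, it satisfies $\|w_{k,\infty}-w_{l,\infty}\|\le C\mu\zeta$ and $\|\bar s(w_{k,\infty})\|\le C\bar\mu\zeta$. When $\zeta=0$, a fixed point exists and all agents converge to the same zero of $\bar s$.*

*(c) If $\lambda_L>0$, then for every $i\ge0$,*

$$
\mathbb E\|w_i-\mathbf 1w^o\|^2\le C\Big(1-\frac{\mu\lambda_L}4\Big)^iR^2+C\,\frac{\mu(\zeta^2+\sigma^2)}{\lambda_L}.\tag{18}
$$

*Proof:* See Appendix D. ∎

**Theorem 3 (Converse).** *Suppose $Q$ has a negative eigenvalue. There is a constant $C$, depending only on the network, with the following property. Whenever $\bar\mu>0$ and*

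$$0\le\mu\lambda_L\le\min\{\bar\mu,1\}^2/C,$$

*there are linear update vectors on $\mathbb R^2$ that satisfy Assumption 3 with $w^o=0$ and $\zeta=0$, and for which the noiseless iterates diverge from every nonzero common starting point. For $\lambda_L=0$ these update vectors come from a bilinear game.*

*Proof:* See Appendix E. ∎

**Theorem 4 (Last-iterate rate).** *Let $\sigma=\zeta=0$ and $0<\bar\mu\le\bar\mu_0$. Under (6), every agent satisfies*

$$
\|\bar s(w_{k,i})\|\le\frac{CR}{\mu\,(i+1)^{1/4}}.\tag{19}
$$

*Conversely, let $Q\succ0$ and $n\ge2$. For every $i$ there are linear update vectors in dimension $M=i+3$ satisfying Assumption 3, and a common starting point with $R>0$, such that*

$$
\max_k\ \max_{j\in\{i,i+1\}}\|\bar s(w_{k,j})\|\ge\frac{\bar\mu^2R}{C\mu\,(i+1)^{1/4}}.\tag{20}
$$

*Proof:* See Appendix E. ∎

### B. Networks That Damp Every Monotone Problem

Consider the random walk that moves from $k$ to $l$ with probability $a_{lk}$. Start it from the distribution $\theta$, and let $t_{\mathcal S}$ be its mean time to reach $\mathcal S$, counting zero if it starts there. Define

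$$
u=\sum_{k\notin\mathcal S}\theta_k,\qquad\eta=1-\min_ka_{kk}.
$$

We call $A$ *reversible* if $a_{lk}\theta_k=a_{kl}\theta_l$ for all $k,l$.

**Theorem 5 (Hitting-time criterion).** *Consider consensus, ATC diffusion or CTA diffusion.*

*(a) If $t_{\mathcal S}<1/2$, then $Q$ has a negative eigenvalue.*

*(b) Let $A$ be reversible. For consensus, $Q\succ0$ if and only if $t_{\mathcal S}>1/2$. For diffusion, $Q\succ0$ if $(1-2\eta)\,t_{\mathcal S}>1/2$.*

*(c) For any $A$, we have $Q\succ0$ if $(1-\eta)u>\eta$.*

*Proof:* See Appendix F. ∎

Replacing $A$ by $(1-\varepsilon)I+\varepsilon A$ preserves the links between agents, the vector $\theta$ and the map $\bar s$, and it makes $\eta\le\varepsilon$. By (c), one uninformed agent therefore suffices on any strongly connected graph.

**Example 2 (Ring with idle agents).** Take a ring with self-weights $3/4$ and neighbor weights $1/8$, and let $m<N$ consecutive agents be uninformed. The mean hitting time from the $j$th of them is $4j(m+1-j)$, so

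$$
t_{\mathcal S}=\frac{2m(m+1)(m+2)}{3N}.
$$

The number of consecutive idle agents needed is therefore of order $N^{1/3}$. For diffusion with $N=1000$, eleven idle agents damp every monotone problem, while eight do not. ∎

The next result has explicit constants. Let $\langle x,x'\rangle_\theta=\sum_k\theta_kx_k^Tx_k'$, and let $\gamma=1-\|E\|_\theta^2$ in the induced norm. For reversible $A$, $\gamma=1-|\lambda_2(A)|^2$.

**Theorem 6 (Step-size range).** *Consider noiseless ATC diffusion with a fixed point $w^\star$. Suppose $(1-\eta)u>\eta$, and set $\chi=1-\sqrt{\eta/((1-\eta)u)}$. If*

$$
\mu\lambda_U\le\tfrac16\,\chi\,u\sqrt\gamma,\tag{21}
$$

*then $w_i$ converges to a fixed point, and*

$$
\sum_{i\ge0}\sum_{k\in\mathcal S}\theta_k\beta_k^2\|s_k(w_{k,i})-s_k(w_k^\star)\|^2\le\frac{8\,\|w_0-w^\star\|_\theta^2}{3\chi\mu^2}.\tag{22}
$$

*The order $\sqrt\gamma$ in (21) cannot be improved in general, even with $u=1/2$ and $\chi\ge2/5$.*

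*Proof:* See Appendix F. ∎

### C. A Third Transient Phase

Let $s_k(w)=H_k(w-w^o)+g_k$ be monotone, and let $H_c=\sum_kp_kH_k$ be nonsingular. Suppose $H_c$ has $m\ge1$ eigenvalues on the imaginary axis, all simple, with unit eigenvectors $b_1,\dots,b_m\in\mathbb C^M$. The reference (2) is then unstable for every $\mu$. Suppose also that the $v_i$ are i.i.d., with a law that does not depend on $\mu$. Define

$$
\delta_j=\sum_{k,l}Q_{kl}(H_kb_j)^*(H_lb_j),\qquad\sigma_j^2=\mathbb E\,|b_j^*p^Tv_i|^2.\tag{23}
$$

**Theorem 7 (Slow learning curve).** *For any network, as $\mu\to0$, the state matrix $\mathcal B_\mu$ of (3) satisfies*

$$
\rho(\mathcal B_\mu)^2=1-\mu^2\min_j\delta_j+O(\mu^3).\tag{24}
$$

*For every agent $k$ and every $t>0$,*

$$
\lim_{\mu\to0}\mathbb E\|w_{k,\lfloor t/\mu^2\rfloor}-w^o\|^2=\sum_{j=1}^m\Big(e^{-\delta_jt}\,|b_j^*(c_0-w^o)|^2+\sigma_j^2\int_0^te^{-\delta_j\tau}d\tau\Big).\tag{25}
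$$

*If all $\delta_j>0$, the steady-state mean-square error of each agent tends to $\sum_j\sigma_j^2/\delta_j$ as $\mu\to0$.*

*Proof:* See Appendix G. ∎

**Example 3 (Ring without idle agents).** Run diffusion with the weights of Example 2 and all $\beta_k=1$. Use the game of Example 1 with $\omega_k=1+\varepsilon\cos(2\pi k/N)$. Formula (34) in Appendix F gives

$$
\delta_1=\delta_2=\frac{\varepsilon^2\lambda_2(A)}{1-\lambda_2(A)}-1,\qquad1-\lambda_2(A)=\frac{1-\cos(2\pi/N)}4.
$$

For small $\mu$, the ring converges once $\varepsilon$ exceeds about $2.22/N$. With 100 agents, a variation of 2.3% in the local payoffs suffices. Diffusion with complete averaging coincides with (2), and it diverges on the same data. ∎

### D. Interpretation of Results

Table I compares the network with its reference.

**Table I. Behavior in different regimes.**

| Regime | Reference (2) | Network (1) |
|---|---|---|
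| $\lambda_L>0$, $\mu\to0$ | Converges | Follows the reference [1] |
| $\lambda_L>0$, $\lambda_L/\lambda_U^2\ll\mu\le\bar\mu_0/\lambda_U$ | Can diverge | Rate at most $1-\mu\lambda_L/4$ if $Q\succ0$ |
| $\lambda_L=0$, $\zeta=\sigma=0$ | Can diverge | Converges exactly if $Q\succ0$, $\mu\le\bar\mu_0/\lambda_U$ |
| Affine with imaginary modes, $\mu\to0$ | Diverges | Rate $1-\mu^2\min_j\delta_j+O(\mu^3)$ |

In [1], [2], the topology affects the leading-order behavior after Phase I only through $p$. Here it also acts through $D$, and slower mixing can increase the damping. Two networks with the same $p$ can therefore have opposite outcomes.

The slow phase also changes the role of the step-size. Damping and noise both enter at order $\mu^2$, so decreasing $\mu$ does not drive the steady-state error to zero. In Example 3, its limiting value is lowered instead by weakening the links.

## VII. CONCLUSION

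A consensus or diffusion network can solve monotone problems on which its centralized reference diverges. The sign of $\lambda_{\min}(Q)$ decides whether it does so for all such problems. For affine problems with simple imaginary modes, the numbers $\delta_j$ give the stability condition and the limiting learning curve. We have not decided the boundary cases $\lambda_{\min}(Q)=0$ and $\min_j\delta_j=0$. Outside Theorem 6, we have not quantified how the constants depend on the network.

## APPENDIX A: PROOF OF LEMMA 1

Part (a) is immediate. For (b), let $x$ attain the minimum in (6). Write $d=d'+d''$ with $d_k'=H_kx$, so that

$$
d_k''=H_k(\phi_k-\phi_k'-x)+\nabla J_k(\phi_k)-\nabla J_k(\phi_k').
$$

A convex function $J$ with $L$-Lipschitz gradient satisfies $\|\nabla J(a)-\nabla J(b)\|^2\le L(a-b)^T(\nabla J(a)-\nabla J(b))$ [25, Thm. 2.1.5]. The skew-symmetric term contributes nothing to $(\phi_k-\phi_k')^Td_k$. Hence

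$$
\|d''\|^2\le\lambda_U^2\|\phi-\phi'-\mathbf 1x\|^2+\frac{\lambda_U}{\min_{k\in\mathcal S}p_k}\,d^T\Lambda(\phi-\phi').
$$

The hypothesis gives $d'^TQd'\ge q_0\|d'\|^2$. By Young's inequality,

$$
d^TQd\ge\tfrac{q_0}2\|d'\|^2-C\|d''\|^2\ge\tfrac{q_0}4\|d\|^2-C\|d''\|^2.
$$

The last two displays imply (6). ∎

## APPENDIX B: PROOFS OF LEMMAS 2 AND 3

Here and below, $\bar\mu_0$ is decreased finitely many times. Doing so does not increase any constant already chosen.

*Lemma 2.* We have $(p^Td)^T(c-c')=d^T\Lambda\mathbf 1(c-c')$ and

$$
\mathbf 1(c-c')=(\phi-\phi')+Gd-(\epsilon-\epsilon').
$$

Expanding the square gives (11). Next, multiply (6) by $\mu^2$ and bound the minimum by its value at $x=c-c'$. With $d=y-y'$, this gives

$$
-d^TQd\le-q\|d\|^2+K\bar\mu\,d^T\Lambda(\phi-\phi')+K\bar\mu^2\|\epsilon-\epsilon'-Gd\|^2.
$$

Require $K\bar\mu_0\le1$ and $2K\bar\mu_0^2\|G\|^2\le q/4$. Inequality (12) then follows from (11), monotonicity, and $2d^T\Lambda(\epsilon-\epsilon')\le\frac q4\|d\|^2+\frac4q\|\epsilon-\epsilon'\|^2$. ∎

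*Lemma 3.* By (10), $\phi_i=\mathbf 1c_i-GY_i+B_1e_i$. Comparison with (7) gives $\|r_i\|\le\bar\mu\|B_1e_i\|$. Also $\epsilon_i=B_1e_i+Gr_i$. This proves (14).

Apply $I-\Pi$ to (3) and use $ED=D-(I-\Pi)$, which follows from (4). The result is

$$
e_{i+1}=Ee_i-(I-\Pi)B_2(r_i+\mu v_{i+1})+DB_2\Delta_i.
$$

Since $X-E^TXE=I$, Young's inequality gives $\|Ee+a\|_X^2\le\|e\|_X^2-\frac12\|e\|^2+C\|a\|^2$ for all $e$ and $a$. For small $\bar\mu_0$, (14) bounds the contribution of $r_i$ by $\frac14\|e_i\|^2$. This proves (15). ∎

## APPENDIX C: PROOF OF THEOREM 1

Without noise, $c_{i+1}-c_i=-(f_i+p^Tr_i)$. Consequently $T(c_{i+1})-T(c_i)=-(f_{i+1}+p^Tr_i)$. Apply (13) to the pair $c_{i+1},c_i$ and expand both squares:

$$
\begin{aligned}
\|f_{i+1}\|^2&\le\|f_i\|^2-\tfrac q2\|\Delta_i\|^2-2(p^T\Delta_i)^T(p^Tr_i)\\
&\le\|f_i\|^2-\tfrac q4\|\Delta_i\|^2+C\bar\mu^2\|e_i\|^2.
\end{aligned}
$$

Let $b=q/(4C_1)$ and $U_i=\|f_i\|^2+b\|e_i\|_X^2$. Adding $b$ times (15) cancels the terms in $\Delta_i$. For small $\bar\mu_0$,

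$$
U_{i+1}\le U_i-\tfrac b8\|e_i\|^2.\tag{26}
$$

Thus $\sum_i\|e_i\|^2\le CU_0$.

Now apply (12) to $(c_i,\phi_i,y_i)$ and $(\bar c_i,\ \mathbf 1\bar c_i-GY(\bar c_i),\ Y(\bar c_i))$. The second triple has $\epsilon'=0$, so (14) gives

$$
\|c_{i+1}-\bar c_{i+1}\|^2\le\|c_i-\bar c_i\|^2-\tfrac q2\|y_i-Y(\bar c_i)\|^2+C\|e_i\|^2.
$$

Summation proves (16). If $w_0=\mathbf 1\bar c_0$, then $e_0=DB_2Y_0$, and the last claim follows from (8). ∎

## APPENDIX D: PROOF OF THEOREM 2

*Step 1: an inequality for monotone maps.* Let $F$ be monotone and $L$-Lipschitz with $F(0)=0$. Put $\Phi(x)=x^TF(x)\ge0$. We claim that

$$
\Phi(c/2)\le\Phi(x)+L\|x-c\|^2\quad\text{for all }x,c.\tag{27}
$$

For any $h$, put $z=x/2+h$ and $a=2F(x/2)-F(x)$. Then

$$
\begin{aligned}
0\le\Phi(z)&\le\Phi(z)+(F(z)-F(x))^T(z-x)\\
&=(2F(z)-F(x))^Th+\tfrac12\Phi(x)\le a^Th+2L\|h\|^2+\tfrac12\Phi(x).
\end{aligned}
$$

The same chain with $-h$ in place of $h$ gives $a^Th\le2L\|h\|^2+\frac12\Phi(x)$. Hence $\Phi(z)\le\Phi(x)+4L\|h\|^2$. Taking $h=(c-x)/2$ proves (27).

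*Step 2: a Lyapunov inequality.* Let $d_i=y_i-\mu g$. Apply (27) to each $F(x)=s_k(w^o+x)-g_k$, at $x=\phi_{k,i}-w^o$ and $c=c_i-w^o$. Summing with weights $\mu p_k$ gives

$$
d_i^T\Lambda(\phi_i-\mathbf 1w^o)\ge\tfrac14\mu\lambda_L\|c_i-w^o\|^2-\bar\mu\|\phi_i-\mathbf 1c_i\|^2.
$$

By (8), (14) and $p^Tg=0$,

$$
\|\phi_i-\mathbf 1c_i\|\le C(\|e_i\|+\|d_i\|+\mu\zeta),\qquad\|\Delta_i\|\le C\bar\mu(\|d_i\|+\mu\|v_{i+1}\|).
$$

Apply (12) with $(c',\phi',y')=(w^o,\mathbf 1w^o,\mu g)$, for which $\epsilon'=\mu Gg$. Let $\mathbb E_i$ denote expectation conditioned on the past up to time $i$. Then

$$
\mathbb E_i\|c_{i+1}-w^o\|^2\le\big(1-\tfrac{\mu\lambda_L}4\big)\|c_i-w^o\|^2-\big(\tfrac q2-C\bar\mu\big)\|d_i\|^2+C\|e_i\|^2+C\mu^2(\zeta^2+\sigma^2).
$$

Set $V_i=\|c_i-w^o\|^2+b'\|e_i\|_X^2$ and add $b'$ times (15). Choose $b'$ large first and then $\bar\mu_0$ small. Since $\mu\lambda_L\le\bar\mu$, we obtain

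$$
\mathbb E_iV_{i+1}\le\big(1-\tfrac{\mu\lambda_L}4\big)V_i-\tfrac q4\|d_i\|^2-\|e_i\|^2+C\mu^2(\zeta^2+\sigma^2).\tag{28}
$$

Put $R_1^2=R^2+\mu^2\zeta^2$. By (8), $\|Y_i\|\le2\mu\zeta+C\|c_i-w^o\|$. Therefore

$$
U_0+V_0\le CR_1^2,\qquad\|w_i-\mathbf 1w^o\|^2\le C(V_i+\mu^2\zeta^2).
$$

Iterating (28), and using $\mu\le1/\lambda_L$, proves (c).

*Step 3: part (a).* Let $\sigma=0$. Since $Y_j=d_j+\mu g-r_j$, summing (28) gives

$$
\sum_{j\le i}\|Y_j\|^2\le CR_1^2+C(i+1)\mu^2\zeta^2.\tag{29}
$$

Take the orbit of (9) with $\bar c_0=w^o$. By (13) its step lengths do not increase, so (8) gives $\|f(\bar c_j)\|\le\|f(w^o)\|\le C\bar\mu\mu\zeta$. Moreover,

$$
f_j=f(\bar c_j)+p^T(y_j-Y(\bar c_j))-p^Tr_j.
$$

From (14), (16) and (26) we conclude that

$$
(i+1)U_i\le\sum_{j\le i}U_j\le CR_1^2+C(i+1)\bar\mu^2\mu^2\zeta^2.\tag{30}
$$

Since $\|p^Ty_i\|^2\le CU_i$, this bounds the first term of (17). The map $\bar s$ is $\lambda_U$-Lipschitz, so (8) and (10) give

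$$
\mu\|\bar s(w_{k,j})\|\le\|f_j\|+C\bar\mu(\|Y_j\|+\|e_j\|).\tag{31}
$$

Together, (29)–(31) bound the second term.

*Step 4: part (b).* A fixed point is a constant trajectory. By (16) its lag is square-summable and therefore zero. Its centroid $c^\star$ thus satisfies $f(c^\star)=0$.

Apply (16) to the given trajectory with $\bar c_i\equiv c^\star$. Then $c_i$ is bounded, $e_i\to0$ and $y_i\to Y(c^\star)$, so $U_i\to0$. Any limit point $c_\infty$ of $c_i$ therefore satisfies $f(c_\infty)=0$. Restarting (16) at time $j$ with $\bar c_i\equiv c_\infty$ gives

$$
\sup_{i\ge j}\|c_i-c_\infty\|^2\le C(\|c_j-c_\infty\|^2+U_j).
$$

The right side tends to zero along a subsequence, so $c_i\to c_\infty$. By (10), $w_i\to\mathbf 1c_\infty-DB_2Y(c_\infty)$, and this limit is a fixed point by continuity.

Letting $i\to\infty$ in (29) gives $\|Y(c_\infty)\|\le C\mu\zeta$, which bounds the disagreement. Letting $i\to\infty$ in (17) bounds the residual. When $\zeta=0$, the point $\mathbf 1w^o$ is fixed. ∎

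## APPENDIX E: PROOFS OF THEOREMS 3 AND 4

We use the following facts from [26, Ch. II]. Suppose a matrix depends analytically on parameters, and its spectrum at the origin is split into disjoint groups. Near the origin, an analytic similarity block-diagonalizes it accordingly. In particular, a simple eigenvalue and its spectral projection are analytic. For a perturbation $P+W$, the eigenvalue near one is $1+\theta^TW\mathbf 1+\theta^TWDW\mathbf 1+O(\|W\|^3)$.

For small $h\in\mathbb C^n$, let $\mathcal B(h)=P-B_2\operatorname{diag}(h)B_1$, and let $z(h)$ be its eigenvalue near one. Then

$$
\begin{aligned}
z(h)&=1-p^Th+h^T\Lambda Gh+O(\|h\|^3),\\
\mathcal B(h)^i\mathbf 1&=z(h)^i\big(\mathbf 1+O(\|h\|)\big)+O(\|h\|).
\end{aligned}\tag{32}
$$

The second estimate is uniform in $i$, because the remaining block has uniformly bounded powers.

*Theorem 3.* Choose a real unit vector $d$ with $d^TQd<0$. For a small network constant $t_0\le1/2$, put

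$$
t=t_0\min\{\bar\mu,1\},\qquad h=\frac{\mu\lambda_L}{\|p\|_1}\mathbf 1+\imath td,\qquad s_k(w)=\frac{h_k}\mu\,w\quad(w\in\mathbb C).
$$

If the constant in the theorem is large enough, then $\mu\lambda_L\le t^2\min\{\|p\|_1,|d^TQd|/4\}$. In that case $|h_k|\le2t\le\bar\mu$, and Assumption 3 holds. By (32),

$$
|z(h)|^2=1-2\mu\lambda_L-t^2d^TQd+O(t^3)>1
$$

when $t_0$ is small. The second line of (32) then gives divergence. ∎

The same expansion shows why Assumption 3 asks each $s_k$ to be monotone. If $Q\succ0$, any small real $h\ne0$ with $p^Th=0$ has $z(h)>1$, although the corresponding $\bar s$ is monotone.

*Theorem 4, upper bound.* When $\zeta=0$, we have $Y(w^o)=0$. Then (16) gives $\|c_i-w^o\|\le CR$, and (30) gives $U_i\le CR^2/(i+1)$. By (13) with $c'=w^o$,

$$
\tfrac q2\|Y_i\|^2\le2\|f_i\|\,\|c_i-w^o\|\le CR^2/\sqrt{i+1}.
$$

Substituting in (31) proves (19).

*Theorem 4, lower bound.* Since $n\ge2$, there is a vector $b\in\mathbb R^n$ with $p^Tb=0$ and $0<|b_k|\le1/2$ for all $k$. Let $Z$ be the shift on $\mathbb R^M$, given by $(Zx)_m=x_{m-1}$ with $x_0=0$. Let $\Omega$ be the projection onto the last coordinate. Define

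$$
s_k(w)=\tfrac13\lambda_U\,(I-Z+b_k\Omega)\,w.
$$

These maps are $\lambda_U$-Lipschitz. They are monotone because $2x^T(I-Z)x=\|(I-Z)x\|^2+x_M^2$. Their aggregate is $\bar s=\frac13\lambda_U\|p\|_1(I-Z)$, whose only zero is $w^o=0$. Put $t=\bar\mu/3$.

We first make coordinate $M-1$ large at time $i$. The first $M-1$ coordinates do not depend on the last one. Fix $k\in\mathcal S$, and let all agents start at $x$. Coordinate $M-1$ of $\phi_{k,i}$ is then $\sum_{j=0}^i\alpha_jx_{M-1-j}$, where

$$
\alpha(\lambda)=\sum_{j=0}^i\alpha_j\lambda^j=\big[B_1\,\mathcal B\big(t(1-\lambda)\mathbf 1\big)^i\,\mathbf 1\big]_k.
$$

For $h=t(1-e^{\imath\xi})\mathbf 1$, we have $\|h\|=O(|\xi|)$ and $\operatorname{Re}h=O(\xi^2)$. Thus (32) gives $|z(h)|\ge1-C\xi^2$ for small $\xi$. It follows that $|\alpha(e^{\imath\xi})|\ge1/2$ whenever $|\xi|\le1/(C\sqrt{i+1})$. By Parseval's identity, $\sum_j\alpha_j^2\ge1/(C\sqrt{i+1})$.

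Choose the unit vector $x$ with $x_{M-1-j}$ proportional to $\alpha_j$ and its other entries zero, so that $R=\sqrt N$. Let $w_j^{(m)}\in\mathbb R^N$ collect coordinate $m$ of all agents at time $j$. We have shown that

$$
\|B_1w_i^{(M-1)}\|\ge C^{-1}(i+1)^{-1/4}.
$$

We now convert this into a residual. Let $a_j=w_j^{(M)}-w_j^{(M-1)}$ and $a_j'=w_j^{(M-1)}-w_j^{(M-2)}$. Subtracting the recursions for the last two coordinates gives

$$
a_{i+1}=Pa_i-tB_2B_1(a_i-a_i')-tB_2\operatorname{diag}(b)B_1\big(w_i^{(M-1)}+a_i\big).
$$

The matrix $B_2$ is injective, because $B_2d=0$ implies $d^TQd=0$. Hence

$$
t\,\|B_1w_i^{(M-1)}\|\le C\big(\|a_{i+1}\|+\|a_i\|+\|a_i'\|\big).
$$

Each entry of $a_j$ or $a_j'$ is a coordinate of $3\bar s(w_{l,j})/(\lambda_U\|p\|_1)$ for some agent $l$. Since $t\lambda_U=\bar\mu^2/(3\mu)$, this proves (20). ∎

## APPENDIX F: PROOFS OF THEOREMS 5 AND 6

In this appendix, inner products and norms on $N$-block vectors are weighted by $\theta$. Write $\bar x=\theta^Tx$ and $x_\perp=x-\mathbf 1\bar x$. If $x$ vanishes outside $\mathcal S$, the Cauchy–Schwarz inequality gives $\|x_\perp\|^2\ge u\|x\|^2$.

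We can write $P=(1-\eta)I+\eta P'$, where $P'$ is stochastic with stationary law $\theta$. By Jensen's inequality, $P'$ is nonexpansive. The identity

$$\|Px\|^2=(1-\eta)\|x\|^2+\eta\|P'x\|^2-\eta(1-\eta)\|x-P'x\|^2$$

therefore gives

$$
\|x\|^2-\|Px\|^2\ge\frac{1-\eta}\eta\,\|(I-P)x\|^2.\tag{33}
$$

*Theorem 5.* For $d\in\mathbb R^n$, put $x_k=\beta_kd_k$ on $\mathcal S$ and $x_k=0$ elsewhere. In all three strategies $p_k=\theta_k\beta_k$. Using $PD=DP=D-(I-\Pi)$ in (5), we obtain

$$
d^TQd=\begin{cases}2\langle x,Dx\rangle-\bar x^2&\text{(consensus)},\\[2pt]2\langle x,Dx\rangle-\bar x^2-2\|x_\perp\|^2&\text{(diffusion)}.\end{cases}\tag{34}
$$

Since $(I-P)Dx=x_\perp$ and $\theta^TDx=0$, inequality (33) yields

$$
2\langle x,Dx\rangle=\|Dx\|^2-\|PDx\|^2+\|x_\perp\|^2\ge\|x_\perp\|^2/\eta.\tag{35}
$$

In both cases of (34), it follows that

$$
d^TQd\ge\tfrac{1-\eta}\eta\|x_\perp\|^2-\|x\|^2\ge\big(\tfrac{(1-\eta)u}\eta-1\big)\|x\|^2.
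$$

This proves (c).

Let $\tau_k$ be the mean hitting time of $\mathcal S$ from $k$. Then $\tau=0$ on $\mathcal S$, $(I-P)\tau=1$ outside $\mathcal S$, and $\theta^T\tau=t_{\mathcal S}$. The vector $x^\circ=\mathbf 1-(I-P)\tau$ vanishes outside $\mathcal S$ and has mean one. By (4), $Dx^\circ=t_{\mathcal S}\mathbf 1-\tau$. Thus $\langle x,Dx^\circ\rangle=t_{\mathcal S}\bar x$ for every $x$ supported on $\mathcal S$.

Taking $x=x^\circ$ in (34) gives $d^TQd\le2t_{\mathcal S}-1$. This proves (a) and the necessity in (b).

If $A$ is reversible, then $D$ is self-adjoint. Write $x=\bar xx^\circ+x'$, where $x'$ is supported on $\mathcal S$ and has mean zero. Then

$$
\langle x,Dx\rangle=t_{\mathcal S}\bar x^2+\langle x',Dx'\rangle.
$$

By (35), the last term is positive unless $x'=0$. This proves (b) for consensus. For diffusion, (34) and (35) give $d^TQd\ge2(1-2\eta)\langle x,Dx\rangle-\bar x^2$, and the same decomposition applies. ∎

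*Theorem 6.* Let $x=w_i-w^\star$. Let $y$ have blocks $\mu\beta_k(s_k(w_{k,i})-s_k(w_k^\star))$ on $\mathcal S$ and zero blocks elsewhere. A superscript $+$ denotes the next iterate. With $\psi=x-y$ and $r=(I-P)\psi$, we have $x^+=P\psi=x-y-r$. Define $a,b\ge0$ by

$$
a^2=\|y_\perp\|^2/u,\qquad b^2=\|\psi\|^2-\|P\psi\|^2.
$$

Then $\|y\|\le a$, and (33) gives $\|r\|\le(1-\chi)\sqrt u\,b$. It follows that $\|y^+-y\|\le\bar\mu(a+b)$. Also $b^2\ge\gamma\|\psi_\perp\|^2\ge\gamma\|x_\perp^+\|^2$.

By monotonicity, $\langle x,y\rangle\ge0$, so $\|x^+\|^2-\|x\|^2\le a^2-b^2$. Furthermore,

$$
\begin{aligned}
\langle x_\perp^+,y^+\rangle-\langle x_\perp,y\rangle&=-\|y_\perp\|^2-\langle r,y_\perp\rangle+\langle x_\perp^+,y^+-y\rangle\\
&\le-ua^2+(1-\chi)u\,ab+\frac{\bar\mu}{\sqrt\gamma}\,b(a+b).
\end{aligned}
$$

For $V=\|x\|^2+\frac2u\langle x_\perp,y\rangle$, these estimates and (21) give

$$
V^+-V\le-\Big(\chi-\frac{3\bar\mu}{u\sqrt\gamma}\Big)(a^2+b^2)\le-\frac\chi2(a^2+b^2).
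$$

Since $\|y\|\le\bar\mu\|x\|$, condition (21) also gives $\frac23\|x\|^2\le V\le\frac43\|x\|^2$. Summation proves (22).

It also follows that $w_{i+1}-w_i\to0$, and that $\|w_i-w^\star\|^2\le2\|w_j-w^\star\|^2$ for $i\ge j$. The sequence therefore has a limit point, and that point is fixed. Using it as $w^\star$ in the last inequality proves convergence.

For sharpness, take two agents with $a_{12}=a_{21}=\eta\le1/8$ and $\beta=(1,0)$, and let $s_1(w)=\imath\lambda_Uw$ on $\mathbb C$. Then $u=1/2$, $\chi\ge1-\sqrt{2/7}>2/5$, and $\gamma=1-(1-2\eta)^2\le7/16$. The determinant of the state matrix has squared modulus $(1-\gamma)(1+\bar\mu^2)$. This exceeds one once $\bar\mu>\frac43\sqrt\gamma$, and $\gamma$ can be arbitrarily small. ∎

## APPENDIX G: PROOF OF THEOREM 7

Constants in this appendix may depend on the $H_k$, on $g$, on $w_0$ and on the noise.

We have $\sum_kp_kb_j^*(H_k+H_k^T)b_j=0$, and each $H_k+H_k^T$ is positive semidefinite. Hence

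$$
(H_k+H_k^T)b_j=0\quad\text{for all }k\in\mathcal S.\tag{36}
$$

So $b_j^*$ is a left eigenvector of $H_c$ for the same eigenvalue as $b_j$, and the $b_j$ are orthonormal. The other eigenvalues of $H_c$ have positive real parts.

Let $H=\operatorname{diag}\{H_k\}$, so that $\mathcal B_\mu=P-\mu B_2HB_1$. By the facts quoted in Appendix E, an analytic similarity brings $\mathcal B_\mu$ to the form

$$
\operatorname{diag}\{I_M-\mu H_c+O(\mu^2),\ E_\mu\},\qquad\rho(E_0)<1.
$$

At $\mu=0$, the coordinate of the first block is the centroid. The first-block component of $B_2g$ is therefore $p^Tg+O(\mu)=O(\mu)$. Since $H_c$ is nonsingular, the noiseless recursion has a unique fixed point for small $\mu$, namely

$$
w^\star=\mathbf 1w^o-\mu(I-\mathcal B_\mu)^{-1}B_2g=\mathbf 1w^o+O(\mu).
$$

Next, split the $m$ simple eigenvalues off the analytic family $H_c+O(\mu)$. This gives

$$
\mathcal B_\mu^i=\sum_{j=1}^mz_j^i\,x_j\hat x_j^*+\mathcal R_i,\qquad\|\mathcal R_i\|\le Ce^{-\mu i/C}.
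$$

Here $z_j=1+O(\mu)$. The right and left eigenvectors are $x_j=\mathbf 1\otimes b_j+O(\mu)$ and $\hat x_j=\theta\otimes b_j+O(\mu)$.

Normalize $x_j$ so that $c=\theta^Tx_j$ has unit norm. Put $\phi=B_1x_j$ and $y=\mu H\phi$. The eigenvalue equation gives

$$
z_jc=c-p^Ty,\qquad(z_jI-E)(x_j-\mathbf 1c)=-(I-\Pi)B_2y.
$$

Since $(I-E)^{-1}(I-\Pi)=D$, we get $x_j-\mathbf 1c=-DB_2y+O(\mu^2)$. Thus $\epsilon=\phi-\mathbf 1c+Gy=O(\mu^2)$. Apply (11), with all primed quantities zero, to the real and imaginary parts, and add:

$$
|z_j|^2=1-y^*Qy-\mu\sum_kp_k\phi_k^*(H_k+H_k^T)\phi_k+O(\mu^3).
$$

By (36) and $\phi_k=b_j+O(\mu)$, the third term is $O(\mu^3)$. Therefore $|z_j|^2=1-\mu^2\delta_j+O(\mu^3)$. All other eigenvalues have modulus at most $e^{-\mu/C}$, which proves (24).

Finally, write

$$
w_i-w^\star=\mathcal B_\mu^i(w_0-w^\star)-\mu\sum_{l=1}^i\mathcal B_\mu^{i-l}B_2v_l.
$$

The part that involves the matrices $\mathcal R_l$ has second moment $O(e^{-\mu i/C}+\mu)$. The rest is $\sum_jx_j\xi_{j,i}$, where $\xi_{j,i}=\hat x_j^*(w_i-w^\star)$. These coefficients satisfy $\xi_{j,0}=b_j^*(c_0-w^o)+O(\mu)$ and

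$$
\mathbb E|\xi_{j,i}|^2=|z_j|^{2i}|\xi_{j,0}|^2+\mu^2\big(\sigma_j^2+O(\mu)\big)\sum_{l=0}^{i-1}|z_j|^{2l}.
$$

Because the $b_j$ are orthonormal, block $k$ of $\sum_jx_j\xi_{j,i}$ has squared norm $(1+O(\mu))\sum_j|\xi_{j,i}|^2$. Setting $i=\lfloor t/\mu^2\rfloor$ and letting $\mu\to0$ gives (25). If all $\delta_j>0$, letting $i\to\infty$ first gives the steady-state value. ∎

## REFERENCES

[1] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks—Part I: Transient analysis," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015; arXiv:1312.7581.

[2] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks—Part II: Performance analysis," *IEEE Trans. Inf. Theory*, vol. 61, no. 6, 2015.

[3] W. Choi and J. Kim, "On the convergence of decentralized gradient descent with diminishing stepsize, revisited," arXiv:2203.09079.

[4] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, no. 3, 2016.

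[5] D. Mateos-Núñez and J. Cortés, "Distributed saddle-point subgradient algorithms with Laplacian averaging," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.

[6] A. Beznosikov et al., "Decentralized local stochastic extra-gradient for variational inequalities," *NeurIPS*, 2022.

[7] D. Kovalev et al., "Optimal algorithms for decentralized stochastic variational inequalities," *NeurIPS*, 2022.

[8] Y. Malitsky and M. K. Tam, "A first-order algorithm for decentralised min-max problems," arXiv:2308.11876.

[9] N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh, "Distributed fast fixed-point algorithms for composite monotone inclusions over networks," arXiv:2609.14953.

[10] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," *American Control Conf.*, 2021.

[11] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-information," arXiv:2104.11096.

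[12] T. Chavdarova et al., "Taming GANs with Lookahead-Minmax," *ICLR*, 2021.

[13] T. Zheng, N. Loizou, P. You, and E. Mallada, "Dissipative gradient descent ascent method: A control theory inspired algorithm for min-max optimization," arXiv:2403.09090.

[14] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Math. Notes*, vol. 28, 1980.

[15] E. Gorbunov, A. Taylor, and G. Gidel, "Last-iterate convergence of optimistic gradient method for monotone variational inequalities," arXiv:2205.08446.

[16] G. B. Ermentrout, "Oscillator death in populations of 'all to all' coupled nonlinear oscillators," *Physica D*, vol. 41, 1990.

[17] R. E. Mirollo and S. H. Strogatz, "Amplitude death in an array of limit-cycle oscillators," *J. Stat. Phys.*, vol. 60, 1990.

[18] A. N. Montanari, P. Zanin, and A. E. Motter, "Disorder-promoted stability," arXiv:2609.25226.

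[19] R. Kubo, "Note on the stochastic theory of resonance absorption," *J. Phys. Soc. Japan*, vol. 9, 1954.

[20] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control*. Academic Press, 1986.

[21] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[22] C. Villani, *Hypocoercivity*. Mem. Amer. Math. Soc., vol. 202, 2009.

[23] S.-Y. Tu and A. H. Sayed, "On the influence of informed agents on learning and adaptation over networks," *IEEE Trans. Signal Process.*, vol. 61, no. 6, 2013.

[24] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, 1992.

[25] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[26] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
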